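# Limits of copositive and semidefinite hierarchies for the crossing number of $K_{m,n}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semidefinite programming has been the main computational tool for bounding the crossing number of complete bipartite graphs. Two schemes are in use: relaxations of a copositive program over the cyclic orders of $m$ elements, and flag algebras. The bounds have moved steadily towards Zarankiewicz's value, and it is natural to ask whether a large enough computation would reach it.

We prove limits for both schemes. The optimal value $\theta(m)$ of the copositive program satisfies $8\theta(m)/(m(m-1))\le 863/864$ for all $m$. The program therefore loses a constant factor as $m$ grows, which answers a question of Brosch and Polak in the negative. For every $m\ge5$, no level of Parrilo's hierarchy for this program attains Zarankiewicz's value. Finally, every plain flag algebra bound of order $N$ misses the asymptotic Zarankiewicz constant by at least $cN^{-8}$, even if it is only required to hold for geodesic drawings on the sphere.

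## 1 Introduction

The crossing number of the complete bipartite graph is a standard application of symmetry reduction in conic optimization. Let $Z(m)=\lfloor\frac m2\rfloor\lfloor\frac{m-1}2\rfloor$. Zarankiewicz [18] drew $K_{m,n}$ with $Z(m)Z(n)$ crossings, and his conjecture states that this is optimal. Its asymptotic form says that
$$L:=\lim_{n\to\infty}\operatorname{cr}(K_{n,n})/Z(n)^2$$
equals 1. Kleitman [7] settled the conjecture for $\min(m,n)\le6$, and Woodall [17] for $K_{7,7}$ and $K_{7,9}$.

One line of research starts with de Klerk et al. [8]. They introduce a copositive program, with value $\theta(m)\le Z(m)/2$, such that
$$\operatorname{cr}(K_{m,n})\ge\frac n2\big(n\theta(m)-Z(m)\big)\qquad\text{and}\qquad L\ge\frac{8\theta(m)}{m(m-1)}.\tag{1}$$
Its first semidefinite programming (SDP) relaxation was solved for $m\le 7$ in [8], for $m\le9$ in [9], and for $m=10$ by Brosch and Polak [4]. Using a further relaxation, Brosch and Polak obtain $L\ge0.8878$, and they ask whether their bounds tend to 1 with $m$. A refinement by Brosch and Pikhurko, reported in [1], gives $L\ge0.935$.

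Dobre and Vera [5] instead keep $m$ fixed and move up an SDP hierarchy for the copositive cone. They compute $\theta(7)\ge4.4060$, and observe that $\theta(7)=4.5$ would settle $K_{7,n}$ for all even $n$.

A second line of research, started by Norin and Zwols (see [1]), applies Razborov's flag algebras [15] to the drawings themselves. The best bound of this kind is $L>0.96936$, obtained by Balogh et al. [1] from the drawings of $K_{4,4}$. An algebraic proof of Zarankiewicz's conjecture has recently been announced [11]. That proof does not decide what either scheme can achieve, and our theorems do not depend on it.

In related work, Hatami and Norine [6] and Blekherman et al. [3] give graph density inequalities that have no sum of squares (sos) proof. Potechin [14] gives quantitative sos lower bounds for triangle densities. Laurent and Vargas [10] show that a matrix with a zero row belongs to a cone of Parrilo's hierarchy only if it belongs to the first one. Our Proposition 3 is a quantitative form of the mechanism behind their result. The use of approximation theory to bound the degree of certificates goes back at least to Stengle [16].

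### 1.1 Our Contribution

We show first that the copositive program itself loses a constant factor (Theorem 1). No choice of $m$ in (1), and no method of solving the program, gives more than $L\ge 863/864$. The same construction gives $\theta(7)\le4.5-\frac1{24}$. Small multisets of cyclic orders were examined by computer in [17], and strict inequality for small odd $m$ may have been noticed in that context. The main content of Theorem 1 is a loss of order $m^2$.

Second, we determine when the hierarchies of [5] reach Zarankiewicz's value. Some level does so if and only if $m\le4$ (Theorem 2).

Third, we show that passing from cyclic orders to actual drawings does not produce an exact certificate. Plain flag algebras of order $N$ give at most $1-cN^{-8}$ (Theorem 3). The reason is that optimal drawings are very flexible. They force the Gram matrix of an almost exact certificate to contain a polynomial that approximates $|t|$ too well.

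| Scheme | Target | Upper limit proved here |
|---|---|---|
| Copositive program, any $m$ | $L\ge1$ | $863/864$ |
| Level $r$ of the hierarchy, fixed $m\ge5$ | $\theta(m)\ge Z(m)/2$ | $Z(m)/2-c_m(r+2)^{-4}$ |
| Plain flag algebras of order $N$ | $L\ge1$ | $1-cN^{-8}$ |

Table 1: Limits of the three schemes

## 2 Preliminaries

### 2.1 The copositive program and its approximation hierarchies

Throughout, $m\ge3$. A *swap* exchanges two neighbouring elements of a cyclic order. For cyclic orders $\sigma,\tau$ of the same $m$ elements, let $d(\sigma,\tau)$ be the least number of swaps taking $\sigma$ to $\tau$. Let $\bar\tau$ be the reverse of $\tau$, and note that $d(\bar\sigma,\bar\tau)=d(\sigma,\tau)$. The matrix of [8] is $M_m(\sigma,\tau)=d(\sigma,\bar\tau)$.

Let $e$ be the all-ones vector, $J=ee^\top$, and $\mathcal C$ the copositive cone. Then
$$\theta(m):=\min\{x^\top M_mx:\ x\ge0,\ e^\top x=1\}=\max\{\lambda:\ M_m-\lambda J\in\mathcal C\}.$$

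As in [5], let $\mathbb H^r_k$ be the cone of symmetric matrices $M$ for which
$$(e^\top x)^r\,x^\top Mx=\sum_{r+2-k\le|\beta|\le r+2}x^\beta s_\beta(x),\tag{2}$$
where each $s_\beta$ is an sos of degree $r+2-|\beta|$. The case $k=2$ is the hierarchy of [13], and $k=r+2$ is Parrilo's hierarchy [12]. The corresponding bounds are
$$\theta^r_k(m):=\sup\{\lambda:\ M_m-\lambda J\in\mathbb H^r_k\}\le\theta(m).$$

### 2.2 Compatible cyclic orders

An *arc* of a cyclic order is a set of consecutive elements. A proper arc and its complement each inherit a linear order.

**Definition 1.** Two cyclic orders are *compatible* if they have a common arc of size $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$.

**Lemma 1.** *Let $\sigma,\tau$ be compatible through the arc $S$. Let $\iota$ be the number of pairs, inside $S$ or inside its complement, that $\sigma$ and $\tau$ order differently. Then $d(\sigma,\tau)=\iota$ and $M_m(\sigma,\tau)=Z(m)-\iota$.*

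*Proof.* Sorting each of the two arcs gives $d(\sigma,\tau)\le\iota$. The two arcs contain $Z(m)$ pairs in total, and reversing both turns $\tau$ into $\bar\tau$. Hence $d(\sigma,\bar\tau)\le Z(m)-\iota$.

By the triangle inequality, both bounds are equalities if $d(\tau,\bar\tau)\ge Z(m)$. This is well known [7, 17]. Indeed, every triple changes orientation between $\tau$ and $\bar\tau$, so the pairs that are never swapped form a triangle-free graph. By Mantel's theorem, at least $\binom m2-\lfloor m^2/4\rfloor=Z(m)$ pairs are swapped. □

In particular, equal weights on $\sigma$ and $\bar\sigma$ show that $\theta(m)\le Z(m)/2$.

For probability distributions $\xi,\zeta$ on cyclic orders, write $d(\xi,\zeta)$ for the expected distance between independent samples. Suppose that the orders in the support of $\xi$ are pairwise compatible, and likewise for $\zeta$. Evaluating the objective at $x=\frac12(\xi+\bar\zeta)$ and using Lemma 1, we obtain
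$$\theta(m)\le\frac{Z(m)}2+\frac{2d(\xi,\zeta)-d(\xi,\xi)-d(\zeta,\zeta)}4.\tag{3}$$

### 2.3 Flag algebra bounds

Call a Borel probability measure on the sphere *generic* if every great circle has measure zero. Given generic $\mu$ and $\nu$, sample $n$ red points from $\mu$ and $n$ blue points from $\nu$. Join points of different colours by shortest geodesics. Almost surely this is a good drawing of $K_{n,n}$, with $(\operatorname{cr}(\mu,\nu)+o(1))\,n^4/16$ crossings. Here
$$\operatorname{cr}(\mu,\nu):=8\Pr[\text{the geodesics }qx\text{ and }q'x'\text{ cross}],$$
where $x,x'\sim\mu$ and $q,q'\sim\nu$ are independent.

**Definition 2.** A *square of order $N$* is a functional
$$(\mu,\nu)\mapsto\int\Big(\int g(\mathbf z,\mathbf z')\,d(\mu^{a'}\otimes\nu^{b'})(\mathbf z')\Big)^2d(\mu^a\otimes\nu^b)(\mathbf z),\tag{4}$$
where $g$ is a bounded Borel function, $a+2a'\le N$ and $b+2b'\le N$. For $N\ge2$, let $\lambda_N$ be the supremum of all $\lambda$ for which $\operatorname{cr}-\lambda$, as a functional on generic pairs, is a finite sum of squares of order $N$.

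By a *plain* flag algebra computation we mean the SDP of [1, Section 2.1] without additional inequalities. Suppose it is carried out on drawings with at most $N$ vertices in each colour class. Its output is an identity between limit densities. This identity writes the normalized crossing density minus the bound as a sum of averaged squares of flags and a nonnegative combination of subdrawing densities.

On the random drawings above, each averaged square has the form (4). Each subdrawing density has the form (4) with $a'=b'=0$. Hence the bound obtained is at most $\lambda_N$. This holds whether the flags record crossing pairs, rotations, homeomorphism types or even the positions of the vertices.

## 3 A constant factor gap for $\theta(m)$

By (3), it suffices to find two compatible families whose members are on average farther from their own family than from the other one.

**Proposition 2.** *Let $a,b\ge1$, $j\ge0$ and $u\in\{b-1,b\}$ be integers with $5u\le3a$. Let $m=6a+2j+b+u$. Then*
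$$\theta(m)\le\frac{Z(m)}2-\frac{b(3a-5u)}{72}.$$

*Proof.* Divide the elements into blocks $\mathsf A,\dots,\mathsf F$ of size $a$, a block $\mathsf G$ of size $j+u$, a block $\mathsf H$ of size $j$, and a block $\mathsf X$ of size $b$. Fix a linear order within each block, so that a word in the blocks defines a cyclic order. The two arc sizes in Definition 1 are $3a+j+b$ and $3a+j+u$.

Let $\xi$ be uniform on
$$\begin{aligned}\sigma_1&=\mathsf{AXBCGDFEH},&\sigma_2&=\mathsf{BXACGDEFH},\\ \sigma_3&=\mathsf{ABCGDEXFH},&\sigma_4&=\mathsf{BACGDFXEH}.\end{aligned}$$
These orders are pairwise compatible, and Lemma 1 gives their distances.

| Pair | Blocks of a common arc | Distance |
|---|---|---|
| $\sigma_1,\sigma_2$ | $\mathsf{H,A,B,C,X}$ | $2a^2+2ab$ |
| $\sigma_3,\sigma_4$ | $\mathsf{D,E,F,H,X}$ | $2a^2+2ab$ |
| $\sigma_1,\sigma_3$ | $\mathsf{B,C,G,D}$ | $a^2+b(2a+j)$ |
| $\sigma_1,\sigma_4$ | $\mathsf{C,G,D,F}$ | $a^2+b(2a+j)$ |
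| $\sigma_2,\sigma_3$ | $\mathsf{C,G,D,E}$ | $a^2+b(2a+j)$ |
| $\sigma_2,\sigma_4$ | $\mathsf{A,C,G,D}$ | $a^2+b(2a+j)$ |

Therefore
$$d(\xi,\xi)=a^2+\tfrac32ab+\tfrac12bj.\tag{5}$$

Let $\zeta$ be supported on the following orders, with the probabilities shown:
$$\begin{aligned}\tau_1&=\mathsf{XABCGDEFH}\ \ (\tfrac1{12}),&\tau_2&=\mathsf{XBACGDFEH}\ \ (\tfrac14),\\ \tau_3&=\mathsf{ABCGDEFXH}\ \ (\tfrac1{12}),&\tau_4&=\mathsf{BACGDFEXH}\ \ (\tfrac14),\\ \tau_5&=\mathsf{ABCXGDEFH}\ \ (\tfrac16),&\tau_6&=\mathsf{ABCGXDEFH}\ \ (\tfrac16).\end{aligned}$$
The blocks $\mathsf{H,A,B,C,X}$ form an arc of $\tau_1,\dots,\tau_5$. The blocks $\mathsf{D,E,F,H,X}$ form an arc of $\tau_1,\dots,\tau_4,\tau_6$. The orders $\tau_5,\tau_6$ agree outside the arc $\mathsf X\cup\mathsf G$, which extends to a common arc of size $3a+j+b$. So these six orders are pairwise compatible.

By Lemma 1, the distance between two of them has two parts. The first is $2a^2$ if exactly one of them lies in $\{\tau_2,\tau_4\}$, which has probability $\frac12$, and is zero otherwise. The second is $b$ times the number of elements passed by $\mathsf X$. For the groups $\{\tau_1,\tau_2\}$, $\{\tau_3,\tau_4\}$, $\{\tau_5\}$, $\{\tau_6\}$, which have probabilities $\frac13,\frac13,\frac16,\frac16$, these numbers are
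$$\begin{pmatrix}0&j&3a&3a+j\\ j&0&3a+j&3a\\ 3a&3a+j&0&j+u\\ 3a+j&3a&j+u&0\end{pmatrix}.$$
Hence
$$d(\zeta,\zeta)=a^2+\tfrac43ab+\tfrac12bj+\tfrac1{18}bu.\tag{6}$$

To go from $\sigma_i$ to $\tau_k$, first move $\mathsf X$ to its new place. Starting from $\sigma_1$ or $\sigma_2$, it passes $a$, $a+j$, $2a$ and $2a+j+u$ elements for the four groups respectively. Starting from $\sigma_3$ or $\sigma_4$, it passes $a+j$, $a$, $2a+j+u$ and $2a$ elements. Then exchange $\mathsf A$ with $\mathsf B$, and $\mathsf E$ with $\mathsf F$, where necessary. Each exchange costs $a^2$ and is needed with probability $\frac12$. Thus
$$d(\xi,\zeta)\le a^2+\tfrac43ab+\tfrac12bj+\tfrac16bu.\tag{7}$$

By (5), (6) and (7), the numerator in (3) is at most $-\frac16ab+\frac5{18}bu$, which gives the claim. □

**Theorem 1.** *For every $m\ge3$,*
$$\frac{8\theta(m)}{m(m-1)}\le\frac{863}{864}.$$
*Moreover, $\theta(m)\le Z(m)/2-\frac1{24}$ for odd $m\ge7$, and $\theta(m)\le Z(m)/2-\frac1{72}$ for even $m\ge14$.*

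*Proof.* The last two claims follow from Proposition 2 with $(a,b,u)=(1,1,0)$ and $(2,1,1)$.

For the first claim, let $m\ge4$ and take a sequence of swaps from $\sigma$ to $\bar\tau$. Deleting one element gives a sequence of swaps between the restricted orders, and each swap survives $m-2$ of the $m$ possible deletions. Averaging over an optimal distribution gives $(m-2)\theta(m)\ge m\,\theta(m-1)$. Hence $8\theta(m)/(m(m-1))$ is nondecreasing.

Now take $a=11i$, $b=u=3i$ and $j=0$. Then $m=72i$, and Proposition 2 gives $\theta(m)\le m^2/8-m^2/6912$. So the limit of the sequence is at most $1-\frac1{864}$. □

Together with [5], this gives $4.4060\le\theta(7)\le4.4584$. The bounds of [4] are lower bounds on $\theta(m)$, so their normalized values do not tend to 1.

The inequality $\theta(m)\le Z(m)/2$ is also strict for $m=5$. The five neighbours of an order $\sigma$ are pairwise compatible and at distance 2. Weight $\frac17$ on each of them and weight $\frac27$ on $\bar\sigma$ give $\theta(5)\le\frac{96}{49}<2$. We do not know whether it is strict for $m\in\{6,8,10,12\}$. Theorem 2 shows that the hierarchies fail in these cases too.

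## 4 Exploiting zeros to constrain sos certificates

We now extract approximate Gram vectors from an almost exact certificate, with errors polynomial in its degree. Write $y^{\circ2}$ for the entrywise square of $y$, and $e_i$ for the unit vectors.

We use Bernstein's inequality: a trigonometric polynomial $f$ of degree at most $N$ satisfies $\sup\|f'\|\le N\sup\|f\|$. The version for coefficients in a Hilbert space follows from the scalar one by taking inner products with unit vectors.

Let $A$ be a symmetric matrix indexed by $\{0,\dots,\ell\}$. Call $S\subseteq\{1,\dots,\ell\}$ *tight* if $1\le|S|\le4$ and $\sum_{i,k\in S}A_{ik}=0$.

**Proposition 3.** *Suppose that row $0$ of $A$ is zero and that $|A_{ik}|\le B$ for all $i,k$. Let $N\ge2$ and $0<\eta\le1$. Let $\tilde A$ be symmetric, with $|\tilde A_{ik}-A_{ik}|\le\eta^2N^{-4}$ for all $i,k$. Let $\Gamma$ be a polynomial of degree at most $N$ on $\mathbb R^{\ell+1}$, with coefficients in a real Hilbert space, such that*
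$$\|\Gamma(y)\|^2=(y^{\circ2})^\top\tilde A\,y^{\circ2}\qquad\text{whenever }\|y\|=1.$$
*For $i\ge1$ define*
$$v_i=\frac12\,\frac{d^2}{d\phi^2}\,\Gamma(e_0\cos\phi+e_i\sin\phi)\Big|_{\phi=0}.$$
*Then, with implied constants depending only on $B$:*

*(i) $\|v_i\|=O(1)$ for all $i$.*

*(ii) $\|\sum_{i\in S}v_i\|=O(\eta)$ for every tight set $S$.*

*(iii) $\langle v_i,v_k\rangle=A_{ik}+O(\eta)$ whenever $i$ and $k$ lie in a common tight set.*

*Proof.* For a unit vector $y\perp e_0$, put $z=y^{\circ2}$ and
$$\gamma_y(\phi)=\Gamma(e_0\cos\phi+y\sin\phi)=\sum_{j\ge0}c_j(y)\phi^j.$$
This is a trigonometric polynomial of degree at most $N$, and
$$\|\gamma_y(\phi)\|^2=\tilde A_{00}\cos^4\phi+2(\tilde Az)_0\cos^2\phi\sin^2\phi+z^\top\tilde Az\,\sin^4\phi.\tag{8}$$
In particular,
$$\|\gamma_y(\phi)\|^2\le\eta^2N^{-4}+z^\top Az\,\sin^4\phi.\tag{9}$$

Let $F(\phi)=\big(\sin N\phi/(N\sin\phi)\big)^2$. This trigonometric polynomial has degree less than $2N$. It satisfies $F(0)=1$, $0\le F\le1$ and $F(\phi)\sin^2\phi\le N^{-2}$. By (9), $\|F\gamma_y\|\le(1+\sqrt B)N^{-2}$ everywhere.

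By Bernstein's inequality, for $j\le4$ the $j$-th Taylor coefficient of $F\gamma_y$ is $O(N^{j-2})$, and that of $F$ is $O(N^j)$. Since $F(0)=1$, induction on $j$ gives
$$\|c_j(y)\|=O(N^{j-2})\qquad(j\le4).\tag{10}$$
As $v_i=c_2(e_i)$, this proves (i).

By the chain rule and $\sum y_i^2=1$,
$$c_1(y)=\sum_iy_i\,\partial_i\Gamma(e_0),\qquad c_2(y)=\sum_iy_i^2v_i+\sum_{i<k}y_iy_k\,\partial_i\partial_k\Gamma(e_0).$$
Let $S$ be tight. Take $y_i=\pm|S|^{-1/2}$ on $S$, with arbitrary signs, and $y_i=0$ elsewhere. Then (9) gives $\sup\|\gamma_y\|\le\eta N^{-2}$. By Bernstein's inequality, $\|c_1(y)\|\le\eta/N$ and $\|c_2(y)\|\le\eta$.

Average these vectors over all choices of signs, after multiplying by $1$, by $\operatorname{sgn}y_i$, or by $\operatorname{sgn}(y_iy_k)$. This gives (ii). For distinct $i,k\in S$ it also gives
$$\|\partial_i\Gamma(e_0)\|=O(\eta/N),\qquad\|\partial_i\partial_k\Gamma(e_0)\|=O(\eta).\tag{11}$$

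Now let $y$ be any unit vector supported on $S$. Comparing coefficients of $\phi^4$ in (8) gives
$$z^\top Az=\|c_2\|^2+2\langle c_1,c_3\rangle+2\langle c_0,c_4\rangle+O(\eta^2N^{-4}).$$
Here $\|c_0\|\le\eta N^{-2}$, and $\|c_1\|=O(\eta/N)$ by (11). So both inner products are $O(\eta)$ by (10). Using (11) and (i) once more,
$$z^\top Az=\Big\|\sum_iz_iv_i\Big\|^2+O(\eta).$$
Taking $z=e_i$, $e_k$ and $\frac12(e_i+e_k)$ proves (iii). □

## 5 Limits of the hierarchies

### 5.1 The cones $\mathbb H^r_k$

**Theorem 2.** *For $m\in\{3,4\}$ we have $\theta^0_2(m)=Z(m)/2$. For every $m\ge5$ there is $c_m>0$ such that, for all $r$ and $k$,*
$$\theta^r_k(m)\le\frac{Z(m)}2-\frac{c_m}{(r+2)^4}.$$

*Proof.* Put $W=M_m-\frac{Z(m)}2J$. Let $\omega_\sigma\in\{\pm1\}^{\binom m3}$ record the orientations of the triples in $\sigma$. A swap changes exactly $m-2$ coordinates, so
$$M_m(\sigma,\tau)\ge\frac{\binom m3+\omega_\sigma^\top\omega_\tau}{2(m-2)}.$$
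For $m\in\{3,4\}$ we have $\binom m3/(m-2)=Z(m)$. Thus $W$ is the sum of a positive semidefinite matrix and a nonnegative matrix, which proves the first claim.

Let $m\ge5$, and name the elements $*,0,1,\dots,m-2$. Let $\sigma_i$ be the cyclic order obtained by inserting $*$ after the first $i$ letters of $(0,1,2,\dots,m-2)$. Define $\sigma_i'$ in the same way from $(1,0,2,\dots,m-2)$. Put $h=\lfloor(m-1)/2\rfloor\ge2$.

Moving $*$ the shorter way round involves at most $h+1=\lceil m/2\rceil$ consecutive elements. So the $\sigma_i$ are pairwise compatible, as are the $\sigma'_i$, and
$$d(\sigma_i,\sigma_j)=d(\sigma_i',\sigma_j')=\min(|i-j|,\,m-1-|i-j|).\tag{12}$$
There are two more compatible families. The orders $\sigma_i,\sigma_i'$ with $i\le2$ agree outside the arc $\{*,0,1\}$, whose size is at most $\lceil m/2\rceil$. The orders $\sigma_i,\sigma_i'$ with $2\le i\le h+1$ share the arc $\{*,2,\dots,\lfloor m/2\rfloor\}$.

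For compatible $\sigma,\tau$, Lemma 1 gives
$$W(\sigma,\tau)=W(\bar\sigma,\bar\tau)=-W(\sigma,\bar\tau)=\tfrac12Z(m)-d(\sigma,\tau).\tag{13}$$

Let $x^0$ put weight $\frac12$ on each of $\sigma_2$ and $\bar\sigma_2$. Let $x^1,\dots,x^\ell$ be the point masses at the orders $\sigma_i,\sigma'_i$ with $0\le i\le h+1$ and at their reverses. Set $A_{ij}=(x^i)^\top Wx^j$. All these orders are compatible with $\sigma_2$, so row 0 of $A$ vanishes by (13).

Suppose that $W+\delta J\in\mathbb H^r_k$. Since $\delta$ may always be increased, it suffices to bound it from below when $\delta>0$. Put $N=r+2$ and $\eta=N^2\sqrt\delta$. We may assume $\eta\le1$. Substituting $x=\sum_iy_i^2x^i$ in (2) gives a sum of squares of polynomials in $y$ of degree at most $N$. So Proposition 3 applies with $\tilde A=A+\delta J$. Write $v(\sigma)$ for the vector that it attaches to $\sigma$.

By (13), the sets $\{\sigma,\bar\sigma\}$ and $\{\sigma,\bar\sigma,\tau,\bar\tau\}$ are tight whenever $\sigma,\tau$ are compatible. Hence, up to errors $O(\eta)$,
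$$v(\bar\sigma)=-v(\sigma),\qquad\langle v(\sigma),v(\tau)\rangle=\tfrac12Z(m)-d(\sigma,\tau).\tag{14}$$

For pairwise compatible $\sigma,\tau,\pi,\psi$, (13) also shows that $\{\sigma,\tau,\bar\pi,\bar\psi\}$ is tight if
$$d(\sigma,\tau)+d(\pi,\psi)=d(\sigma,\pi)+d(\sigma,\psi)+d(\tau,\pi)+d(\tau,\psi).$$
For $(\sigma_1,\sigma_1',\sigma_0,\sigma_2')$ this reads $3+3=1+2+2+1$. For $(\sigma_{h+1},\sigma_h',\sigma_h,\sigma_{h+1}')$ it reads $2+2=1+1+1+1$. Therefore, up to errors $O(\eta)$,
$$v(\sigma_1)-v(\sigma_0)=v(\sigma_2')-v(\sigma_1'),\qquad v(\sigma_{h+1})-v(\sigma_h)=v(\sigma_{h+1}')-v(\sigma_h').$$

By (12) and (14), the inner product of the two left-hand sides is, up to $O(\eta)$,
$$-h+(h-1)+(m-2-h)-h=m-3-2h\le-1.$$
The inner product of the two right-hand sides is, up to $O(\eta)$,
$$-(h-1)+(h-2)+h-(h-1)=0.$$
All the vectors have norm $O(1)$. So $\eta$ is bounded below by a positive constant depending only on $m$, and $\delta\ge c_mN^{-4}$. □

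### 5.2 Flag algebras

The cyclic orders used so far need not come from a drawing that realizes the entries of $M_m$. To bound $\lambda_N$ we must work with actual drawings.

**Theorem 3.** *There is an absolute constant $c>0$ such that $\lambda_N\le1-cN^{-8}$ for all $N\ge2$. In particular, no plain flag algebra computation over a class of drawings containing the spherical geodesic ones proves $L\ge1$.*

#### 5.2.1 A family of geodesic drawings

Identify the open upper hemisphere with $\mathbb R^2$ by central projection, and write $\bar q$ for the antipode of $q$. Let $\mu$ be generic and supported in $\mathbb R^2$. With $x,x'\sim\mu$ independent, define
$$\kappa(q,q')=8\Pr[qx\text{ crosses }q'x']-1,$$
so that $\operatorname{cr}(\mu,\nu)-1=\iint\kappa\,d\nu\,d\nu$.

For distinct $q,q'\in\mathbb R^2$, let $T(q,q')=\Pr[x'\in\operatorname{conv}\{q,q',x\}]$. Let $H(q,q')$ be the absolute difference between the $\mu$-masses on the two sides of the line $qq'$. The line is *halving* if $H(q,q')=0$.

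**Lemma 4.** *For distinct $q,q'\in\mathbb R^2$,*
$$\kappa(q,\bar q')=\kappa(\bar q,q')=8T-1,\qquad\kappa(q,q')=\kappa(\bar q,\bar q')=1-8T+2H^2.$$

*Proof.* Regard points as vectors in $\mathbb R^3$. The geodesics $qx$ and $q'x'$ cross exactly when $\alpha q+\beta x=\alpha'q'+\beta'x'$ with positive coefficients.

Replacing $q'$ by $\bar q'$ turns this into the condition $x'\in\operatorname{conv}\{q,q',x\}$, which gives the first formula. Rearranging the relation shows that $qx$ crosses $q'x'$ if and only if $\bar qx'$ crosses $\bar q'x$. Hence $\kappa(q,q')=\kappa(\bar q,\bar q')$.

If $x,x'$ lie on the same side of the line $qq'$, then almost surely exactly one of the four choices $(\pm q,\pm q')$ gives a crossing. Otherwise none does. So the four crossing probabilities add up to $(1+H^2)/2$, which gives the second formula. □

Fix $0<\epsilon\le\frac1{20}$ and a small $\rho>0$. For $|t|\le\frac18$, let $\mu_t$ spread the following masses uniformly over six arcs.

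| Arc | Mass |
|---|---|
| $O=\{(w^2,w):-\rho\le w\le\rho\}$ | $\epsilon$ |
| Unit circle, length $\rho$, centred at $(0,1)$ | $\epsilon$ |
| Unit circle, length $\rho$, centred at $(-\frac35,\frac45)$ | $\frac14-\epsilon$ |
| Unit circle, length $\rho$, centred at $(-\frac35,-\frac45)$ | $\frac14$ |
| Right half of the unit circle, heights in $[0,\frac1{10}]$ | $\frac14-\frac\epsilon2+t$ |
| Right half of the unit circle, heights in $[-\frac1{10},0]$ | $\frac14-\frac\epsilon2-t$ |

The measure $\mu_t$ is generic and affine in $t$. The blue points will lie near
$$p=(0,\tfrac12),\qquad q_*=(-\tfrac1{10},0),\qquad q_s=(\tfrac1{10},s)\quad(|s|\le\tfrac1{20}),$$
or near their antipodes.

**Lemma 5.** *Fix $t$ with $\epsilon\le|t|\le\frac18$. There is $s\ne0$, independent of $\rho$, such that the following hold for $\mu_t$ as $\rho\to0$.*

*(i) For $q\in\{q_*,q_0,q_s\}$ and small $\rho$, all lines close enough to the line $pq$ are halving.*

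*(ii) $H(q_*,q_s)\to0$.*

*(iii) $T(q_*,q_s)\to\epsilon(\frac12-|t|)$ and $T(q_0,q_s)\to0$.*

*The limits are uniform when the arguments are moved by at most $\rho$. Also, $T\to0$ uniformly for two points within distance $\rho$ of the same $q\in\{q_*,q_0,q_s\}$.*

*Proof.* (i) Inside the unit disc, each line $pq$ has abscissa between $-\frac13$ and $\frac13$. It therefore separates the two left arcs from the two right arcs, and each of these pairs has mass $\frac12-\epsilon$. It also separates $(0,0)$ from $(0,1)$, and the arcs at these points have equal mass.

(ii) Let $t>0$ and $s>0$. The line $q_*q_s$ passes above the origin and above both lower arcs. The two small arcs above it have total mass $\frac14$. As $s$ increases from 0 to $\frac1{20}$, the mass of the upper right arc above the line decreases continuously from $\frac14-\frac\epsilon2+t>\frac14$ to 0. Choose $s$ where it equals $\frac14$.

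For $t<0$ take $s<0$. The only small arc below the line then has mass $\frac14$, and the same argument applies to the lower right arc. In both cases the line misses the centres of the four small arcs, and the right arcs do not depend on $\rho$. So the limit is uniform.

(iii) All triangles in question lie in the unit disc. Hence, up to a null event, $x'$ can lie in such a triangle only if $x'\in O$. It does so exactly when the ray from $x$ through $x'$ goes on to meet the opposite side.

Suppose first that $x\in O$. The ray is then almost vertical and misses the segment $q_0q_s$. It meets the segment $q_*q_s$ for exactly one of the two orderings of $x,x'$. This contributes $\epsilon^2/2$ to $T(q_*,q_s)$.

Suppose next that $x$ lies on the unit circle. In the limit, the ray leaves the origin in direction $-x$. Directions that meet $q_0q_s$ point to the right and have slope at most $\frac12$ in absolute value. The left arcs give slopes near $\pm\frac43$, and the arc at $(0,1)$ gives almost vertical directions. So $T(q_0,q_s)\to0$.

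Up to mass $o(1)$, the ray meets $q_*q_s$ exactly when $x$ lies on the lower half of the circle if $s>0$, or on the upper half if $s<0$. In both cases that half has mass $\frac12-\frac\epsilon2-|t|$. Hence
$$T(q_*,q_s)\to\frac{\epsilon^2}2+\epsilon\Big(\frac12-\frac\epsilon2-|t|\Big)=\epsilon\Big(\frac12-|t|\Big).$$

The same description of the rays shows that they meet a disc of radius $\rho$ about $q_*$, $q_0$ or $q_s$ with probability $o(1)$. This gives the last statement and the uniformity. □

#### 5.2.2 Proof of Theorem 3

By a theorem of Bernstein [2], there is an absolute constant $0<\beta\le\frac1{10}$ such that every polynomial $R$ of degree at most $N$ satisfies
$$\max_{|w|\le1/10}\big|R(w)-|w|\big|\ge\beta/N.\tag{15}$$
Put $\epsilon=\beta/(2N)$.

Suppose that $\operatorname{cr}-(1-\delta)$ is a finite sum of squares of order $N$. Positive constants are squares, so it suffices to bound $\delta$ from below when $\delta>0$. Put $\eta=N^2\sqrt{2\delta}$. We may assume $\eta\le1$.

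*The blue measures.* Fix $t$ with $\epsilon\le|t|\le\frac18$, and take $s$ from Lemma 5. For $q\in\{q_*,q_0,q_s\}$, let $[q]$ be uniform on a circular arc of radius 1 and length $\rho$, with midpoint $q$ and tangent there to the line $pq$. Define $[p]$ in the same way, using the line $pq_*$. Let $[\bar q]$ be the antipodal image of $[q]$, and set
$$\nu_0=\tfrac12([p]+[\bar p]),\quad\nu_1=[q_0],\quad\nu_2=[q_*],\quad\nu_3=[q_s],\quad\nu_4=[\bar q_s],\quad\nu_5=[\bar q_*].$$
These measures are generic, and $\nu_0,\nu_1,\nu_2$ do not depend on $t$.

Let $K_{ik}=\iint\kappa\,d\nu_i\,d\nu_k$, so that $|K_{ik}|\le7$. By Lemma 5(i), for small $\rho$ the line through any two points of one blue arc is halving. So is every line joining the arc at $p$ to the arc at $q_*$, $q_0$ or $q_s$. By Lemma 4, row 0 of $K$ is then zero. Lemmas 4 and 5 also give, as $\rho\to0$,
$$K_{ii}\to1\quad(i\ge1),\qquad K_{14},\,K_{34},\,K_{25}\to-1,$$
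$$K_{23},\ K_{45},\ -K_{24},\ -K_{35}\ \to\ 1-4\epsilon+8\epsilon|t|.$$

Let $A$ be the symmetric matrix obtained from $K$ by replacing these entries with their limits. The sets $\{1,4\}$, $\{3,4\}$ and $\{2,3,4,5\}$ are tight for $A$. For small $\rho$, the matrix $\tilde A=K+\delta J$ is entrywise within $2\delta=\eta^2N^{-4}$ of $A$.

*The certificate as a polynomial.* For $y\in\mathbb R^6$ put $\nu_y=\sum_iy_i^2\nu_i$. For each square (4) in the certificate and each $(i_1,\dots,i_b)\in\{0,\dots,5\}^b$, consider
$$y_{i_1}\cdots y_{i_b}\int g(\,\cdot\,,\mathbf z')\,d(\mu_t^{a'}\otimes\nu_y^{b'})(\mathbf z')\ \in\ L^2(\mu_t^a\otimes\nu_{i_1}\otimes\cdots\otimes\nu_{i_b}).$$
Let $\Gamma(y)$ be the orthogonal direct sum of these elements. It is a polynomial in $y$ of degree at most $N$. For $\|y\|=1$,
$$\|\Gamma(y)\|^2=\operatorname{cr}(\mu_t,\nu_y)-1+\delta=(y^{\circ2})^\top\tilde A\,y^{\circ2}.$$

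So Proposition 3 applies with $B=7$. The first two tight sets give $\|v_1-v_3\|=O(\eta)$. The third gives $\langle v_3,v_2\rangle=A_{23}+O(\eta)$. Hence, for an absolute constant $C$ and all sufficiently small $\rho$,
$$\big|\langle v_1,v_2\rangle-(1-4\epsilon+8\epsilon|t|)\big|\le C\eta.\tag{16}$$

*Dependence on $t$.* If $y$ and $y'$ are supported on $\{0,1,2\}$, then $\langle\Gamma(y),\Gamma(y')\rangle$ involves only $\nu_0,\nu_1,\nu_2$ and $\mu_t$. Each of its terms contains at most $N$ factors $\mu_t$. It follows that $\langle v_1,v_2\rangle=P_\rho(t)$, where $P_\rho$ is a polynomial of degree at most $N$ that does not depend on $s$.

By (16) at $N+1$ fixed values of $t$, the polynomials $P_\rho$ stay bounded as $\rho\to0$. Let $P$ be the limit of a convergent subsequence. Then (16) holds with $P(t)$ in place of $\langle v_1,v_2\rangle$, for every $t$ with $\epsilon\le|t|\le\frac18$.

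Write the even part of $(P(t)-1+4\epsilon)/(8\epsilon)$ as $Q(t^2)$. Then
$$|Q(t^2)-t|\le C\eta/\epsilon\qquad\text{for }\epsilon\le t\le\tfrac18.$$
For $|w|\le\frac1{10}$, the number $t=\sqrt{\epsilon^2+w^2}$ lies in this interval and is within $\epsilon$ of $|w|$. So the polynomial $R(w)=Q(\epsilon^2+w^2)$, which has degree at most $N$, satisfies
$$\big|R(w)-|w|\big|\le C\eta/\epsilon+\epsilon.$$
By (15), the right-hand side is at least $2\epsilon$. Therefore $CN^2\sqrt{2\delta}\ge\epsilon^2=\beta^2/(4N^2)$, which gives $\delta\ge cN^{-8}$. □

Counting crossings in copies of $K_{N,N}$ gives $\lambda_N\ge4\operatorname{cr}(K_{N,N})/\binom N2^2$. Given the result announced in [11], it follows that $1-\lambda_N=O(1/N)$. The flag algebra hierarchy then converges, at a rate between $N^{-1}$ and $N^{-8}$, without ever terminating.

Theorem 3 does not cover certificates that hold only for rectilinear drawings, or arguments that add optimality conditions satisfied only by crossing-minimal drawings. These cases, and the corresponding question for $K_n$, remain open here.
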